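# ARCHETYPAL ANALYSIS AT SMALL BANDWIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Archetypal analysis (AA) is often placed between principal component analysis (PCA) and clustering. We ask where kernel AA lies when the bandwidth is small. For data on a closed manifold and a density-normalized Gaussian kernel of bandwidth $\sqrt t$, a model with $K$ components explains at most about $K$ units of energy. Kernel PCA misses this value by $O(t)$ and kernel K-means by order $t^{1/2}$. We prove that kernel AA misses it by order $t^{2/3}$, and we identify the constant. The soft memberships converge to a hard partition that minimizes a new cut functional. For two archetypes this is the Cheeger cut, and the remaining soft memberships follow the arcsine law. For three archetypes it can differ from the partition chosen by K-means.

## 1. INTRODUCTION

Many unsupervised methods minimize the same squared reconstruction error and differ only in their constraints. PCA leaves both factors free, while K-means assigns each observation to one center. Archetypal analysis, due to Cutler and Breiman [1], reconstructs each observation as a convex combination of archetypes, which are themselves convex combinations of observations. Mørup and Hansen [2] presented AA as an intermediate between the other two methods. They also observed that it has a kernel version, which they developed in [3]; see [4] for a survey.

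With a narrow kernel, the two extremes have well understood limits. Kernel PCA returns eigenfunctions of the Laplacian, and nonnegative factorizations are related to partitions of minimal Dirichlet energy [5]. Hard clustering objectives converge to perimeters [6, 7]. Soft labels also converge to perimeter minimizers when a double-well penalty is added to the objective [8]. For AA, consistency is known in a fixed Euclidean space [9], but we know of no analysis at small bandwidth.

Does kernel AA remain a soft, spectral method in this limit, or does it become a clustering method? We show the following.

- Kernel AA becomes a hard clustering method, with its own exponent $2/3$ and its own limiting objective (Theorem 1).
- For two archetypes, the constant, the partition and the distribution of memberships are explicit (Theorem 3).
- For three archetypes, kernel AA and kernel K-means can converge to different partitions (Theorem 4).

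AA contains no double-well penalty. The main step is to show that its convexity constraints generate one, and that the *integral of this penalty enters squared*. The square causes both the exponent and the new cut. Once it has been extracted, we use the phase-field methods of Modica [10] and Baldo [11].

## 2. KERNEL ARCHETYPAL ANALYSIS AND THE ARCHETYPAL CUT

Let $\mathcal M$ be a smooth, compact, connected submanifold of Euclidean space, without boundary and of dimension $d\ge1$. The data distribution is $\mu=\rho\,\mathrm{vol}$, with $\rho$ smooth and positive. Integrals, inner products and norms of functions on $\mathcal M$ refer to $\mu$. We use the kernel

$$k_t(x,y)=\frac{(4\pi t)^{-d/2}e^{-|x-y|^2/4t}}{\sqrt{\rho(x)\rho(y)}}$$

with feature map $\phi$. For uniform data this is the ordinary Gaussian kernel, up to a constant factor.

Fix $K\ge2$, and let $\Sigma$ be the simplex with vertices $e_1,\dots,e_K$. Kernel AA chooses probability measures $c_1,\dots,c_K$ on $\mathcal M$ and memberships $s:\mathcal M\to\Sigma$ to minimize

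$$\int\Big\|\phi(x)-\sum_k s_k(x)a_k\Big\|^2d\mu(x),\qquad a_k=\int\phi\,dc_k .$$

Subtracting the constant $\int k_t(x,x)\,d\mu-K$ leaves the *deficit*

$$D_t(c,s)=K-2\sum_k\iint k_t(x,y)s_k(x)\,d\mu(x)\,dc_k(y)+\sum_{k,l}\langle s_k,s_l\rangle\iint k_t\,dc_k\,dc_l . \tag{2.1}$$

A family of solutions is *asymptotically optimal* if its deficit is $\inf D_t+o(t^{2/3})$.

A *partition* $E=(E_1,\dots,E_K)$ will always consist of sets of finite perimeter with masses $v_k=\mu(E_k)>0$. Its indicator is $\chi_E=(\chi_1,\dots,\chi_K)$. Let $J_{ij}$ be the common reduced boundary of $E_i$ and $E_j$, and put

$$P_{ij}=\int_{J_{ij}}\rho\,d\mathcal H^{d-1},\qquad P_k=\sum_{l\ne k}P_{kl},\qquad \mathrm{RC}(E)=\sum_k\frac{P_k}{v_k}.$$

The last quantity is the ratio cut. We use standard facts on functions of bounded variation from [12].

Define the overlaps $o_{kl}(s)=s_ks_l$ for $k\ne l$ and $o_{kk}(s)=s_k(1-s_k)$, and write $|z|_v^2=\sum_kz_k^2/v_k$. An *$ij$-profile* is a $C^1$ map $\gamma:\mathbb R\to\Sigma$ that equals $e_i$ near $-\infty$ and $e_j$ near $+\infty$. For a matrix $\Lambda=(\lambda_{kl})$ with nonnegative entries, set

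$$W_\Lambda=2\sum_{k,l}\lambda_{kl}o_{kl},\qquad \sigma_{ij}(\Lambda)=\inf_{ij\text{-profiles}}\int_{\mathbb R}\big(|\gamma'|_v^2+W_\Lambda(\gamma)\big).$$

Equivalently, $\sigma_{ij}$ is the distance from $e_i$ to $e_j$ in $\Sigma$ for the length element $2\sqrt{W_\Lambda}\,|d\gamma|_v$. One inequality is AM–GM. For the other, traverse a path at speed $\sqrt{W_\Lambda+\theta}$, mollify, and let $\theta\to0$.

The *archetypal cut* of $E$ is

$$F(E)=\sup_{\Lambda\ge0}\Big\{\sum_{i<j}P_{ij}\,\sigma_{ij}(\Lambda)-\sum_{k,l}v_kv_l\lambda_{kl}^2\Big\}. \tag{2.2}$$

It is positive and finite by Theorem 2 below.

**Theorem 1.** *Let $t\to0$ along a sequence.*

*(a) Suppose $D_t(c^t,s^t)=O(t^{2/3})$. Then there are a subsequence and a partition $E$ such that $s^t\to\chi_E$ in $L^2$, $c_k^t\to\chi_k\mu/v_k$ weakly, and $\liminf t^{-2/3}D_t(c^t,s^t)\ge F(E)$.*

*(b) If $d\ge2$, then for every partition $E$ there are $(c^t,s^t)$ with $s^t\to\chi_E$ and $t^{-2/3}D_t(c^t,s^t)\to F(E)$.*

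*Consequently, for $d\ge 2$ the minimum of $F$ is attained,*

$$\inf D_t=\big(\min F+o(1)\big)\,t^{2/3},$$

*and every limit of asymptotically optimal memberships is a minimizer of $F$.*

The proof occupies Sections 2.1–2.4. Throughout, $\varepsilon=t^{1/3}$, and constants $C$ do not depend on $t$. Table 1 compares the result with neighboring models.

| | PCA | AA without $\sum_ks_k=1$ | AA | K-means |
|---|---|---|---|---|
| Optimal deficit | $O(t)$ | $O(t)$ | $\sim t^{2/3}\min F$ | $\sim (t/\pi)^{1/2}\min\mathrm{RC}$ |

**Table 1.** Kernel methods as $t\to0$, for $d\ge2$. The entries other than AA are justified in Section 3.

### 2.1. Reduction to the heat kernel

Let $\Delta=-\rho^{-1}\mathrm{div}(\rho\nabla)$, and let $p_t$ be the kernel of $e^{-t\Delta}$ with respect to $\mu$. Let $D_t^0$ be (2.1) with $p_t$ in place of $k_t$. Put

$$h_k=e^{-t\Delta/2}c_k,\qquad u=e^{-t\Delta/2}s .$$

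Each $h_k$ is a smooth probability density, and $u$ is smooth with values in $\Sigma$. Let $A,B,Q$ be the Gram matrices of the components of $u,s,h$, respectively, and let $\Gamma(f)_{kl}=\int\nabla f_k\cdot\nabla f_l$.

For $x\ge0$ we have $xe^{-x}\le1-e^{-x}\le x$ and $(1-e^{-x/2})^2\le1-e^{-x}$. The spectral theorem therefore gives

$$t\,\Gamma(u)\preceq B-A\preceq t\,\Gamma(s),\qquad \|s-u\|^2\le\operatorname{tr}(B-A), \tag{2.3}$$

where the bound by $\Gamma(s)$ is for $s\in C^1$. If $A$ is invertible, then

$$D_t^0=K-2\sum_k\langle h_k,u_k\rangle+\operatorname{tr}(BQ)=\|A^{1/2}h-A^{-1/2}u\|^2+\operatorname{tr}\big((B-A)Q\big). \tag{2.4}$$

If $A$ is singular, this holds with the pseudoinverse and an extra term $K-\operatorname{rank}A\ge1$ on the right. In particular $D_t^0\ge0$, even if the $c_k$ do not have unit mass.

**Lemma 1.** *For small $t$ and all $(c,s)$, we have $|D_t-D_t^0|\le Ct(1+D_t^0)$.*

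*Proof.* Let $r$ be the geodesic distance from $x$ to $y$. The Riemannian heat kernel has the uniform expansion [13, Ch. 3]

$$q_t(x,y)=(4\pi t)^{-d/2}e^{-r^2/4t}\big(1+O(r^2+t)\big)+O(t).$$

Conjugating $\Delta$ by $\sqrt\rho$ gives the Riemannian Laplacian plus a bounded potential. Hence $\sqrt{\rho(x)\rho(y)}\,p_t=e^{O(t)}q_t$. Also $|x-y|^2=r^2+O(r^4)$, and $br\le|x-y|\le r$ for some $b\in(0,1]$. With $\tau=2t/b^2$, it follows that

$$|k_t-p_t|\le Ct\big(t^{-d/2}e^{-r^2/4\tau}+1\big)\le Ct(p_\tau+1). \tag{2.5}$$

Write the three terms of (2.1) for the heat kernel as $D_t^0=K-2Z_t+Y_t$. Since $c$ and $s$ are nonnegative, (2.5) gives

$$|D_t-D_t^0|\le Ct(2Z_\tau+Y_\tau+3).$$

We have $2Z_\tau\le K+Y_\tau$ because $D_\tau^0\ge0$. We have $Y_\tau\le Y_t$ because $B\succeq0$ and $\tau\ge t$. Finally, $D_t^0(c/2,s)\ge0$ gives $Z_t\le K+Y_t/4$, so $Y_t\le2(K+D_t^0)$. □

It therefore suffices to prove Theorem 1 for $D_t^0$.

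### 2.2. Hardening of the memberships

An orthogonal projection that is also a stochastic matrix averages over the cells of a partition [14]. The next lemma is a quantitative counterpart for AA. It assumes no lower bound on the sizes of the components.

**Lemma 2.** *Let $\delta=(D_t^0)^{1/2}$ and $\beta_k=\|u_k\|^2$, and put $\beta=\operatorname{diag}(\beta_k)$. If $\delta$ is small enough, then, with constants depending only on $K$,*

$$\beta^{-1/2}A\beta^{-1/2}=I+O(\delta),\qquad \beta^{1/2}Q\beta^{1/2}=I+O(\delta),$$

$$\|\beta_kh_k-u_k\|\le C\delta\sqrt{\beta_k},\qquad \int u_k^2(1-u_k)\le C\delta\beta_k .$$

*Proof.* For $\delta<1$ the matrix $A$ is invertible. The components of $A^{-1/2}u$ are orthonormal, so (2.4) gives

$$(1-\delta)^2A^{-1}\preceq Q\preceq(1+\delta)^2A^{-1}.$$

The matrices $R=\beta^{-1/2}A\beta^{-1/2}$ and $\hat Q=\beta^{1/2}Q\beta^{1/2}$ have nonnegative entries, and $R$ has unit diagonal. Thus

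$$(1-\delta)^2\operatorname{tr}R^{-1}\le\operatorname{tr}\hat Q\le\operatorname{tr}(\hat QR)\le K(1+\delta)^2 .$$

The eigenvalues $r_i\in(0,K]$ of $R$ therefore satisfy

$$\sum_i\frac{(r_i-1)^2}{r_i}=\operatorname{tr}R^{-1}-K=O(\delta).$$

Hence $\|R-I\|^2=O(\delta)$, and $\hat Q=R^{-1}+O(\delta)=2I-R+O(\delta)$. Off the diagonal, this says that the two nonnegative numbers $\hat Q_{kl}$ and $R_{kl}$ have sum $O(\delta)$. The first two claims follow.

By (2.4) again, $\|R^{1/2}(\beta^{1/2}h-R^{-1}\beta^{-1/2}u)\|\le\delta$. This gives the third claim.

For the fourth, use the test function $\psi=u_k(2-u_k)$. It satisfies $0\le\psi\le1$ and $\|\psi\|\le2\sqrt{\beta_k}$. Since $h_k$ is a probability density, $\langle h_k,\psi\rangle\le1$. The third claim then gives

$$\beta_k+\int u_k^2(1-u_k)=\langle u_k,\psi\rangle\le\beta_k+C\delta\beta_k .\qquad\square$$

*Proof of the convergence statements in Theorem 1(a).* Now $\delta=O(\varepsilon)$. Lemma 2, (2.3) and (2.4) give

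$$\int u_k^2(1-u_k)\le C\varepsilon\beta_k,\qquad \int|\nabla u_k|^2\le \frac{C\beta_k}{\varepsilon},\qquad \|s-u\|\le C\varepsilon . \tag{2.6}$$

Let $w_k=3u_k^2-2u_k^3$, so that $u_k^2\le w_k\le3u_k^2$. By Cauchy–Schwarz,

$$\int|\nabla w_k|=6\int u_k(1-u_k)|\nabla u_k|\le C\beta_k .$$

Thus $w_k/\beta_k$ is bounded in $W^{1,1}$, and by the Sobolev inequality it is bounded in $L^q$ for some $q\in(1,3/2]$. Consequently

$$(1-C\varepsilon)\beta_k\le\int u_k^3\le\int w_k^q\le C\beta_k^q ,$$

and $\beta_k$ is bounded away from zero.

Along a subsequence, each $w_k$ converges almost everywhere to a function of bounded variation. As $w_k$ is a strictly increasing function of $u_k$, the $u_k$ converge too. By (2.6) their limits take only the values $0$ and $1$. Hence $u$ and $s$ converge in $L^2$ to the indicator of a partition $E$, with $v_k=\lim\beta_k>0$. Lemma 2 gives $h_k\to\chi_k/v_k$ in $L^2$, which implies the weak convergence of $c_k$. □

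### 2.3. The lower bound

We continue along this subsequence. Put $\xi=h-A^{-1}u$, so that $\|\xi\|=O(\varepsilon)$. By (2.3), (2.4) and Lemma 2,

$$\varepsilon^{-2}D_t^0\ge\varepsilon\int|\nabla u|_v^2+\varepsilon^{-2}\sum_kv_k\|\xi_k\|^2-o(1). \tag{2.7}$$

Without constraints one would take $h=A^{-1}u$. We measure how far the components of $A^{-1}u$ are from being probability densities.

Let $m_k=\int u_k$, so that $m_k\to v_k$, and write $A=\operatorname{diag}(m)-L$. Then $L_{kl}=-\int u_ku_l$ for $k\ne l$, and $L_{kk}=m_k-\int u_k^2$. The rows of $L$ sum to zero, so Lemma 2 gives $L=O(\varepsilon)$. Therefore, uniformly on $\mathcal M$,

$$(A^{-1}u)_k=\frac{u_k}{m_k}+\sum_j\frac{L_{kj}u_j}{m_km_j}+O(\varepsilon^2).$$

Fix $\eta\in(0,1/2)$ and define

$$\psi_{kk}=\min(u_k/\eta,1),\qquad \psi_{kl}=(u_l-1+\eta)_+/\eta\quad(l\ne k).$$

In both cases $\psi_{kl}\to\chi_l$ in $L^2$. Hence

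$$\langle(A^{-1}u)_k,\psi_{kl}\rangle=\frac1{m_k}\Big(\int u_k\psi_{kl}+L_{kl}\Big)+o(\varepsilon). \tag{2.8}$$

Introduce the truncated overlaps

$$o^\eta_{kk}(u)=u_k(\psi_{kk}-u_k),\qquad o^\eta_{kl}(u)=u_k(u_l-\psi_{kl})\quad(l\ne k).$$

They are continuous functions on $\Sigma$ with $0\le o^\eta_{kl}\le o_{kl}\le o^\eta_{kl}+\eta$. Their integrals $O_{kl}=\int o^\eta_{kl}(u)$ are $O(\varepsilon)$.

For $l\ne k$, the right side of (2.8) is $-O_{kl}/m_k+o(\varepsilon)$, whereas $\langle h_k,\psi_{kl}\rangle\ge0$. For $l=k$, it is $1+O_{kk}/m_k+o(\varepsilon)$, whereas $\langle h_k,\psi_{kk}\rangle\le1$. Since $\langle\xi_k,\psi_{kl}-\chi_l\rangle=o(\varepsilon)$, both cases give

$$|\langle\xi_k,\chi_l\rangle|\ge O_{kl}/v_k-o(\varepsilon).$$

Bessel's inequality for the orthogonal functions $\chi_l$ now produces the squared penalty:

$$\sum_kv_k\|\xi_k\|^2\ge\sum_{k,l}\frac{O_{kl}^2}{v_kv_l}-o(\varepsilon^2).$$

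Fix $\Lambda\ge0$ and put $W^\eta=2\sum\lambda_{kl}o^\eta_{kl}$. Insert the last bound in (2.7), and use $x^2/(v_kv_l)\ge2\lambda_{kl}x-v_kv_l\lambda_{kl}^2$ with $x=O_{kl}/\varepsilon$. This gives

$$\varepsilon^{-2}D_t^0\ge\int\Big(\varepsilon|\nabla u|_v^2+\frac{W^\eta(u)}\varepsilon\Big)-\sum_{k,l}v_kv_l\lambda_{kl}^2-o(1). \tag{2.9}$$

We bound the integral by Baldo's argument [11]. Let $f_i$ be the distance from $e_i$ in $\Sigma$ for the length element $2\sqrt{W^\eta}\,|d\gamma|_v$. For each $i$, the integrand in (2.9) is at least $|\nabla(f_i\circ u)|$. Choose compact sets $J'_{ij}\subset J_{ij}$ and pairwise disjoint open neighborhoods of them. On the neighborhood of $J'_{ij}$, use lower semicontinuity of the total variation of $f_i\circ u$. Letting the $J'_{ij}$ exhaust the interfaces in measure, we find that the lower limit of the integral is at least

$$\sum_{i<j}P_{ij}f_i(e_j).$$

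It remains to let $\eta\to0$. Since $\sigma_{ij}$ is nondecreasing in $\Lambda$, the supremum in (2.2) may be restricted to matrices with positive diagonal. For these, $W_\Lambda$ vanishes only at the vertices. Given a small $\theta>0$, we then have $W^\eta\ge(1-\theta)^2W_\Lambda$ outside the $\theta$-balls around the vertices, once $\eta$ is small.

In any path, take the balls in order of visit, and replace the part between first entry to and last exit from each ball by a segment. This adds at most $K$ segments of length at most $2\theta$, and the rest of the path lies outside the balls. Hence

$$\sigma_{ij}(\Lambda)\le \frac{f_i(e_j)}{1-\theta}+C\theta .$$

Let $\eta\to0$, then $\theta\to0$, and take the supremum over $\Lambda$. This proves Theorem 1(a). □

### 2.4. The upper bound

Fix a partition $E$. A choice of one profile $\gamma_{ij}$ for each pair $i<j$ has the *cost vector* $(a,O)$ given by

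$$a=\sum_{i<j}P_{ij}\int_{\mathbb R}|\gamma_{ij}'|_v^2,\qquad O_{kl}=\sum_{i<j}P_{ij}\int_{\mathbb R}o_{kl}(\gamma_{ij}).$$

Let $\mathcal C$ be the closed convex hull of all cost vectors, and put $\Psi(a,O)=a+\sum_{k,l}O_{kl}^2/(v_kv_l)$.

**Lemma 3.** $F(E)=\min_{\mathcal C}\Psi$.

*Proof.* The expression in braces in (2.2) equals

$$\inf_{\mathcal C}\Big(a+2\sum\lambda_{kl}O_{kl}\Big)-\sum v_kv_l\lambda_{kl}^2,$$

which is at most $\inf_{\mathcal C}\Psi$. The set $\mathcal C$ lies in the nonnegative orthant, so $\Psi$ has a minimizer $(a^*,O^*)$ on it. Put $\lambda_{kl}=O^*_{kl}/(v_kv_l)$. By first-order optimality, $(a^*,O^*)$ also minimizes the linear function above over $\mathcal C$. The expression then equals $\Psi(a^*,O^*)$. □

**Lemma 4.** *Let $(a,O)$ be a cost vector or, if $d\ge2$, any point of $\mathcal C$. Then there are $s^t\to\chi_E$ such that, with $c_k^t=s_k^t\mu/\int s_k^t$,*

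$$\limsup t^{-2/3}D_t^0(c^t,s^t)\le\Psi(a,O).$$

*Proof.* Let $V=\operatorname{diag}(\int s_k)$ and $U=I-V^{-1/2}BV^{-1/2}$. For the stated choice of $c$ we have $h=V^{-1}u$, and the first form of (2.4) becomes

$$D_t^0=\operatorname{tr}U^2+\operatorname{tr}\big((I+U)V^{-1/2}(B-A)V^{-1/2}\big).$$

Here $|U_{kl}|=\int o_{kl}(s)/\sqrt{V_{kk}V_{ll}}$. By (2.3), it suffices to construct $C^1$ maps $s\to\chi_E$ with

$$\varepsilon\int|\nabla s|_v^2\to a,\qquad \frac1\varepsilon\int o_{kl}(s)\to O_{kl}. \tag{2.10}$$

We use mollification, in the spirit of [15].

*Construction.* Take finitely many choices of profiles $(\gamma^n_{ij})$, all constant on each side of $[-r_0/2,r_0/2]$. Take a smooth radial bump that is positive exactly on $|z|<r_0$. Let $\bar\chi(x)$ be the normalized average of $\chi_E$ over the geodesic ball $B(x,r_0\varepsilon)$, weighted by this bump at scale $\varepsilon$. In flat space at unit scale, the same averaging turns the indicator of $\{z_1>0\}$ into a function $\Theta(z_1)$, with $\Theta'>0$ on $(-r_0,r_0)$.

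Define $T_n$ on the edges of $\Sigma$ by

$$T_n\big((1-\Theta(r))e_i+\Theta(r)e_j\big)=\gamma^n_{ij}(r).$$

This map is constant near each vertex. Since $\Sigma$ is convex, a partition of unity extends it to a $C^1$ map $\Sigma\to\Sigma$. For a smooth partition of unity $(\zeta_n)$ on $\mathcal M$, set

$$s(x)=\sum_n\zeta_n(x)\,T_n(\bar\chi(x)).$$

Then $s\to\chi_E$.

*Limit of the integrals.* Let $g$ be either $\varepsilon|\nabla s|_v^2$ or $o_{kl}(s)/\varepsilon$. Let $\nu$ be $\mathcal H^{d-1}$ restricted to $\bigcup J_{ij}$. Both $\varepsilon|\nabla\bar\chi(x)|$ and the distance from $\bar\chi(x)$ to the nearest vertex are at most a constant times the mean oscillation of $\chi_E$ on $B(x,r_0\varepsilon)$. The $T_n$ fix the vertices, so the same bound holds for $\varepsilon g(x)$. The Poincaré inequality gives

$$g(x)\le C\varepsilon^{-d}\,\nu\big(B(x,2r_0\varepsilon)\big).$$

By Fubini's theorem, with $0/0=0$,

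$$\int g\,d\mu=\int\bigg[\int_{B(y,2r_0\varepsilon)}\frac{g(x)\,d\mu(x)}{\nu(B(x,2r_0\varepsilon))}\bigg]d\nu(y). \tag{2.11}$$

In the bracket substitute $x=\exp_y(\varepsilon z)$. The resulting integrand is uniformly bounded.

At $\nu$-almost every $y\in J_{ij}$, the rescaled partition converges to two half-spaces, and the rescaled $\nu$ converges to surface measure on the hyperplane between them. Choose coordinates in which this hyperplane is $\{z_1=0\}$ and $E_j$ lies on the positive side. Then $s$ converges locally in $C^1$, as a function of $z$, to $\gamma^y(z_1)$, where

$$\gamma^y=\sum_n\zeta_n(y)\gamma^n_{ij}.$$

The denominator in (2.11), divided by $\varepsilon^{d-1}$, converges to the area of the intersection of $B(z,2r_0)$ with the hyperplane. This is also the area of the section of $B(0,2r_0)$ at height $z_1$, so it cancels on integrating over that section. The bracket therefore tends to $\rho(y)\int|(\gamma^y)'|_v^2$ or to $\rho(y)\int o_{kl}(\gamma^y)$. Dominated convergence gives the limit of (2.11).

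*Choice of weights.* With a single choice of profiles, we have proved (2.10) for a cost vector.

If $d\ge2$, then $\nu$ has no atoms. Given convex weights $\alpha_n$, split each $J_{ij}$ into Borel pieces of weighted area $\alpha_nP_{ij}$. Choose $\zeta_n=1$ on compact subsets that nearly exhaust the $n$-th pieces. The profile costs are bounded on the remainder. The limits in (2.10) can thus be made arbitrarily close to any convex combination of cost vectors. A diagonal argument reaches every point of $\mathcal C$. □

Lemmas 3 and 4, together with part (a), prove Theorem 1(b). The last statement of Theorem 1 follows by applying (a) to asymptotically optimal solutions and (b) to each competing partition.

## 3. RESULTS

We now evaluate the archetypal cut and compare it with the other models. Put $\kappa=3(\pi^2/128)^{2/3}\approx0.5435$. For $H>0$, calculus gives

$$\max_{y\ge0}\Big(\frac{\pi}{4}H\sqrt{2y}-y^2\Big)=\kappa H^{4/3},\quad\text{attained at } y=\Big(\frac{\pi^2H^2}{128}\Big)^{1/3}. \tag{3.1}$$

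**Size of the cut:** Let $G$ be the normalized Laplacian of the partition, with $G_{kk}=P_k/v_k$ and $G_{kl}=-P_{kl}/\sqrt{v_kv_l}$. It is positive semidefinite, with trace $\mathrm{RC}(E)$.

**Theorem 2.** *Every partition satisfies*

$$\kappa\sum_k(P_k/v_k)^{4/3}\le F(E)\le\kappa(\operatorname{tr}G)^{2/3}(\operatorname{tr}G^2)^{1/3}\le\kappa\,\mathrm{RC}(E)^{4/3}.$$

*Proof.* For the lower bound, take $\Lambda$ diagonal with $\lambda_{kk}=y_k/v_k$. Coordinates $i$ and $j$ of an $ij$-profile each cross $[0,1]$, and $\int_0^1\sqrt{z(1-z)}\,dz=\pi/8$. Therefore

$$\sigma_{ij}\ge\frac\pi4\Big(\frac{\sqrt{2y_i}}{v_i}+\frac{\sqrt{2y_j}}{v_j}\Big).$$

Now apply (3.1) for each $k$.

For the upper bound, move along each edge of $\Sigma$ with the profile $\frac12(1+\sin(r/\ell))$ for $|r|\le\pi\ell/2$. This profile is familiar from double-obstacle phase fields [16]. It gives

$$\Psi=\frac{\pi}{8\ell}\operatorname{tr}G+\Big(\frac{\pi\ell}8\Big)^2\operatorname{tr}G^2 .$$

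Minimize over $\ell$, apply Lemma 3, and use $\operatorname{tr}G^2\le(\operatorname{tr}G)^2$. □

**Two archetypes:** For $K=2$ we have $\mathrm{RC}(E)=P_{12}/(v_1v_2)$. Its minimum $H$ is the Cheeger constant of $(\mathcal M,\mu)$ in product normalization.

**Theorem 3.** *Let $K=2$ and $d\ge1$. Then*

$$\inf D_t=\big(\kappa H^{4/3}+o(1)\big)\,t^{2/3}.$$

*If asymptotically optimal memberships converge to $\chi_E$, then $\mathrm{RC}(E)=H$. Moreover, for every Lipschitz $f$ with compact support in $(0,1)$,*

$$t^{-1/3}\int f(s_1^t)\,d\mu\longrightarrow P_{12}\Big(\frac{4\pi^2}{H}\Big)^{1/3}\int_0^1\frac{f(z)\,dz}{\pi\sqrt{z(1-z)}} .$$

*Proof.* For any partition take $\lambda_{kl}=y\,v_1v_2/(v_kv_l)$, and write $w(z)=z(1-z)$. Then

$$\sum v_kv_l\lambda_{kl}^2=y^2,\qquad W_\Lambda=\frac{2y\,w(s_1)}{v_1v_2},\qquad \sigma_{12}=\frac{\pi\sqrt{2y}}{4v_1v_2}.$$

By (3.1) and Theorem 2, $F=\kappa\,\mathrm{RC}^{4/3}$. A single sine profile attains this value, so Lemma 4 applies for $d=1$ as well. With Theorem 1(a), this proves the first two claims.

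For the third, take the optimal $y$ in (3.1). Put $\ell=(2y)^{-1/2}=(4/(\pi H))^{1/3}$, $g=u_1$ and $P=P_{12}$. Inequality (2.9) becomes

$$\limsup\int\Big(\varepsilon|\nabla g|^2+\frac{w_\eta(g)}{\varepsilon\ell^2}\Big)\le\frac{2P}\ell\int_0^1\sqrt w , \tag{3.2}$$

where $w_\eta$ is continuous, $0\le w_\eta\le w$, and $w_\eta=w$ on $[\eta,1-\eta]$. The integral on the left equals

$$\Big\|\sqrt\varepsilon\,|\nabla g|-\frac{\sqrt{w_\eta(g)}}{\ell\sqrt\varepsilon}\Big\|^2+\frac2\ell\int\sqrt{w_\eta(g)}\,|\nabla g| .$$

For every continuous $\varphi\ge0$, lower semicontinuity of total variation gives

$$\liminf\int\varphi(g)|\nabla g|\ge P\int_0^1\varphi . \tag{3.3}$$

Taking $\varphi=\sqrt{w_\eta}$ shows that the upper limit of the squared norm above tends to zero as $\eta\to0$.

Let $\psi:(0,1)\to[0,1]$ be continuous with compact support, and let $\eta$ be small. Apply (3.3) to both $\psi\sqrt w$ and $\sqrt{w_\eta}-\psi\sqrt w$, and compare with (3.2). Letting $\eta\to0$ gives

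$$\int(\psi\sqrt w)(g)\,|\nabla g|\to P\int_0^1\psi\sqrt w .$$

By (3.2), the upper limit of $\varepsilon^{-1}\int w_\eta(g)$ is bounded independently of $\eta$. Cauchy–Schwarz thus lets us replace $|\nabla g|$ by $\sqrt{w_\eta(g)}/(\varepsilon\ell)$ in this limit. Hence

$$\varepsilon^{-1}\int(\psi w)(g)\to\ell P\int_0^1\psi\sqrt w .$$

Every $f$ in the statement is a linear combination of two functions $\psi w$, and $\pi\ell=(4\pi^2/H)^{1/3}$. This proves the claim with $u_1$ in place of $s_1$.

Finally, $A_{12}=O(\varepsilon)$ and $B-A=O(\varepsilon^2)$. So the set where $s_1$ or $u_1$ lies in the support of $f$ has measure $O(\varepsilon)$. With (2.6), this gives $\int|f(s_1)-f(u_1)|=O(\varepsilon^{3/2})$. □

The soft memberships thus occupy a layer of mean width $(4\pi^2t/H)^{1/3}$. This is much wider than the bandwidth $\sqrt t$.

**The other models:** By (2.5) and Schur's test, the kernel operator is within $O(t)$ of $e^{-t\Delta}$. Its top $K$ eigenvalues are therefore $1+O(t)$, which gives the PCA entry of Table 1.

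If the constraint $\sum_ks_k=1$ is dropped, take smooth $f_k\ge0$ with unit norms and disjoint supports. Put $c_k=f_k\mu/\int f_k$ and $s_k=f_k\int f_k$. The deficit is $O(t)$, and no solution does better than PCA. Nonnegativity alone therefore does not produce the exponent $2/3$.

For K-means, $s$ is an indicator and the optimal centers give

$$D_t^0=\sum_k\frac{\langle\chi_k,(I-e^{-t\Delta})\chi_k\rangle}{v_k}.$$

Laux and Lelmi [7, Thm. 3] prove that each numerator, divided by $\sqrt t$, converges to $P_k/\sqrt\pi$. The convergence holds both pointwise and in the sense of $\Gamma$-convergence in $L^1$, and sequences of bounded energy are precompact.

Cells cannot vanish when $D_t^0=O(\sqrt t)$. Indeed, $\int u_k(1-u_k)$ and $t\int|\nabla u_k|^2$ are both at most $v_kD_t^0$, so $\int|\nabla w_k|\le C\beta_k$ and the Sobolev argument of Section 2.2 applies. This gives the last entry of Table 1. It also shows that limits of optimal K-means partitions minimize the ratio cut.

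**Three archetypes:** By Theorem 3, the two limiting objectives have the same minimizers when $K=2$. This fails for $K=3$.

**Theorem 4.** *Let $K=3$. There is a smooth positive density on a circle for which no limit of asymptotically optimal AA memberships minimizes the ratio cut.*

*Proof.* *Step 1: geodesics.* Take $v_1=v_2=v_3=1/3$. For symmetric $\Lambda$,

$$W_\Lambda=\sum_{k<l}\alpha_{kl}s_ks_l,\qquad \alpha_{kl}=2(\lambda_{kk}+\lambda_{ll}+2\lambda_{kl}).$$

We claim that if $\alpha_{\max}\le\frac87\alpha_{\min}$, then the edges of $\Sigma$ are shortest paths, so that

$$\sigma_{ij}=\frac\pi4\sqrt{6\alpha_{ij}} . \tag{3.4}$$

Up to the factor $2\sqrt3$, the length of a path is $\int\sqrt{W_\Lambda}\,|d\gamma|$. The edge from $e_1$ to $e_2$ has length $\omega\sqrt{\alpha_{12}}$, where $\omega=\sqrt2\pi/8$. Put $z=s_1-s_2$. If $s_3\le3/5$, then

$$\frac{1-z^2}4=s_1s_2+\frac{s_3(1-s_3)}2+\frac{s_3^2}4\le s_1s_2+\frac78s_3(1-s_3)\le\frac{W_\Lambda}{\alpha_{12}} .$$

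Since $|dz|\le\sqrt2\,|d\gamma|$, no path within this region is shorter than the edge.

Now suppose that a path reaches $s_3>3/5$. Consider its initial part, up to the first time that $s_1$ equals another coordinate. The same inequality, applied to those two coordinates, bounds the length of this part below by $\frac\omega2\sqrt{\alpha_{\min}}$. The corresponding final part near $e_2$ satisfies the same bound. Between these parts, $s_3$ crosses $[1/2,3/5]$ twice, and there $W_\Lambda\ge\frac6{25}\alpha_{\min}$. The total length is at least $(\omega+0.09)\sqrt{\alpha_{\min}}$, which exceeds $\omega\sqrt{\alpha_{12}}$. This proves (3.4).

*Step 2: unequal interfaces cost more.* Put $F_0=2\kappa\,9^{4/3}$. If all $P_{ij}=1$, then $G$ has eigenvalues $0,9,9$, and the sine profiles give $\Psi=F_0$.

Consider instead $(P_{12},P_{13},P_{23})=(1.05,1,0.95)$. Take $\lambda_{kk}=2y$, and $\lambda_{kl}=y$ for $k\ne l$. By (3.4), the expression in braces in (2.2) is

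$$2\Big(\frac\pi4\cdot9\sqrt{2y}-y^2\Big).$$

By (3.1), this equals $F_0$ for the best $y$. Now increase $\lambda_{12}=\lambda_{21}$ and decrease $\lambda_{23}=\lambda_{32}$ by the same small $\tau>0$. The quadratic term changes by $O(\tau^2)$. By (3.4), the first sum increases by a positive multiple of $\tau(P_{12}-P_{23})$, up to $O(\tau^2)$. So the expression exceeds $F_0$.

Shrinking the three weights slightly, we obtain $b_1,b_3,b_5>0.9$ with $b_1+b_3+b_5<3$ for which it still exceeds $F_0$. This persists when the weights increase or when $v$ changes slightly.

*Step 3: the density.* Put $b_0=b_2=b_4=1$. Parametrize the circle by mass $x\in\mathbb R/\mathbb Z$. Any smooth positive function $\rho(x)$ is then the density on a circle with length element $dx/\rho(x)$. For large $n$, choose $\rho$ so that:

- $\rho(j/6)=b_j$ for $j=0,\dots,5$;
- $\rho\ge b_j$ within distance $1/n$ of $j/6$;
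- $\rho\ge20$ elsewhere.

Cutting at the three points with odd $j$ gives $\mathrm{RC}=6(b_1+b_3+b_5)<18$. A minimizer of RC must therefore cut only within the six small intervals. Every cell has $P_k\ge1.8$, and hence $v_k\ge0.1$. As $n\to\infty$, the masses are thus within $o(1)$ of positive multiples of $1/6$.

Unless all three multiples equal $1/3$, we have $\sum_k1/v_k\ge11-o(1)$, and so $\mathrm{RC}\ge19.8-o(1)$. Hence $v_k=1/3+o(1)$. Four or more cuts would now give $\mathrm{RC}\ge21.6-o(1)$, and three cuts in the even intervals would give $\mathrm{RC}\ge18-o(1)$.

For large $n$, every minimizer of RC therefore cuts exactly once in each odd interval. By Step 2, it has $F>F_0$.

On the other hand, apply Lemma 4 with sine profiles to the cuts at the even points. Together with Theorem 1(a), this shows that every limit of asymptotically optimal memberships has $F\le F_0$. □

**Finite samples:** Theorem 1 also describes kernel AA on a data matrix.

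**Corollary.** *Let $d\ge2$, and let $x_1,\dots,x_N$ be independent with law $\mu$. Suppose $t\to0$ and $Nt^{d+4/3}\to\infty$. Take globally optimal kernel archetypes for the sample, and define memberships on $\mathcal M$ by projecting $\phi(x)$ onto their convex hull. Then $t^{-2/3}D_t\to\min F$ in probability, and the $L^2$ distance from the memberships to the set of minimizers of $F$ tends to zero in probability.*

*Proof.* We use a theorem of Maurer and Pontil [17, Thm. 1]. For data in the unit ball of a Hilbert space, it implies that the empirical and expected values of $\min_{z\in\Sigma}\|x-Tz\|^2$ differ by $O_P(N^{-1/2})$, uniformly over linear maps $T$ of norm at most $\sqrt K$. Here $\|\phi\|^2\le Ct^{-d/2}$, so the uniform error is $O_P(t^{-d/2}N^{-1/2})=o_P(t^{2/3})$.

Take the memberships $s^t$ that Lemma 4 provides for a minimizer of $F$. The sample archetypes

$$\frac{\sum_ns_k^t(x_n)\phi(x_n)}{\sum_ns_k^t(x_n)}$$

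are feasible. By Chebyshev's inequality, they lie within $O_P(t^{-d/4}N^{-1/2})$ of their population counterparts. This changes the reconstruction error by $o_P(t^{2/3})$. The sample optimum therefore has population deficit at most $(\min F+o_P(1))t^{2/3}$, and Theorem 1 applies. □

## 4. DISCUSSION

At small bandwidth, kernel AA lies strictly between PCA and K-means in accuracy, while its memberships become those of a clustering method. A transition layer of width $\varepsilon$ costs about $t/\varepsilon$ in smoothness and $\varepsilon^2$ in overlap. These balance at $\varepsilon=t^{1/3}$. Because the total overlap is squared, AA also responds to how the boundary is shared among pairs of cells, as Theorem 4 shows.

Our results concern global optimization with $K$ fixed. We have not tried to optimize the sample size in the corollary. For nonuniform data we used a kernel normalized by the true density. Without normalization, kernel K-means is biased toward density modes [18], and the corresponding limit for AA remains open.
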